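# Inference on the unconditional LATE under weak monotonicity with many covariate groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sign of the first stage varies with covariates, saturated instrumental variable estimators weight covariate-specific local average treatment effects (LATEs) by squared first stages. They therefore need not recover the unconditional LATE, the average effect among all individuals who respond to the instrument. This paper determines how well that parameter can be learned from $n$ observations in $G$ covariate groups. We assume a binary instrument and treatment, bounded outcomes and overlap, and leave the group probabilities unrestricted. Suppose that a share of at least $s\le1/2$ responds and that the first stage satisfies a margin condition with exponent $\alpha\ge0$, where $\alpha=0$ is no restriction. With $\mu=ns^2$, the minimax absolute error is of order
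$$\min\Big\{1,\ \mu^{-1/2}+\big(G/(\mu\log G)\big)^{(1+\alpha)/(2+\alpha)}\Big\}.$$
For fixed $s$, uniformly consistent estimation is thus possible exactly when $G=o(n\log n)$. One leave-four-out estimator attains the rate for all $s$ and $\alpha$. We also construct a confidence set that is uniformly valid as $n,G\to\infty$, without margin or strength conditions, and whose expected diameter is rate optimal for every $s$ and $\alpha$.

## 1 Introduction

An instrument can encourage treatment in some covariate groups and discourage it in others. Under this weak form of monotonicity, the counterpart of the LATE of Imbens and Angrist (1994) is the average effect among compliers and defiers together (Kolesár, 2013; Słoczyński, 2026). Boot and Nibbering (2024) show that causal inference remains possible in this model when the number of groups is proportional to the sample size. Their target is the estimand of Angrist and Imbens (1995), evaluated on the groups with at least two individuals at each instrument value. It weights groups by squared first stages, and its sign can differ from that of the unconditional LATE.

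This paper asks whether the unconditional LATE itself can be learned with that many groups. There are two obstacles. The parameter depends on the sign of every group's first stage, and these signs cannot be recovered from a few observations per group. It also depends on groups that are too small to enter a saturated estimator at all.

We settle the question, up to constant factors, for a binary instrument and treatment, bounded outcomes and overlap. Let $s\le1/2$ be a lower bound on the share of individuals who respond to the instrument, and let $\mu=ns^2$. There are three results.

First, we obtain the minimax rate as a function of $n$, $G$, $s$ and a margin exponent $\alpha$ that limits the mass of first stages near zero. Without a margin condition, the rate is $\min\{1,\sqrt{G/(\mu\log G)}\}$. For fixed $s$, the LATE is therefore consistently estimable when $G$ is proportional to $n$. It even remains so along some sequences in which almost every sampled individual is alone in their group. The estimator does not use $s$ or $\alpha$. The lower bound holds even if the instrument is known to be assigned by a fair coin.

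Second, we construct a confidence set that has uniform asymptotic coverage as $n,G\to\infty$, with no restriction on their ratio, the strength of the instrument or the margin. Its expected diameter attains the minimax rate for every $s$ and $\alpha$ at once. Such adaptation is impossible in many nonparametric problems (Low, 1997). It is possible here because a bound on the bias can itself be estimated.

Third, suppose that $\alpha>0$, $G/\log G=o(\mu^{\alpha/(2+2\alpha)})$, and the problem is nondegenerate. The estimator and confidence set are then equivalent to those of an oracle who knows all first stage signs. If $G/\log G$ is of larger order than $\mu^{\alpha/(2+2\alpha)}$ and $\mu\to\infty$, no estimator attains the oracle's rate uniformly.

The estimator modifies the jackknife of Chao, Swanson and Woutersen (2023) and Boot and Nibbering (2024). That jackknife is a sum over quadruples of individuals from the same group. We multiply each quadruple by a function of the group's remaining members, chosen so that every group has a nonnegative weight and squared first stages are approximately converted into absolute ones. The analysis rests on an exact reduction from group counts to Gaussian observations.

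The closest econometric work concerns the reordered instrument of Słoczyński (2026), which reverses the instrument in groups with defiers. He leaves its feasible version open. Carr (2026) proves oracle equivalence for a feasible version under a margin condition, a Vapnik–Chervonenkis restriction on the signs, and uniformly $\sqrt n$-consistent treatment probabilities. In a saturated specification, this essentially keeps $G$ fixed. Related sign problems arise in Luedtke and van der Laan (2016) and Semenova (2025). Mikusheva and Sun (2022) and Yap (2025) allow many weak instruments, but study a constant effect and a jackknife estimand, respectively.

We also draw on the literature on nonsmooth functionals. Logarithmic gains from approximation, and lower bounds by moment matching, are developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Our rate without a margin condition parallels that of Jiao, Han and Weissman (2018) for the $L_1$ distance. For the average treatment effect with discrete confounders, Zeng et al. (2024) give a lower bound with threshold $n\log n$, and Tan and Syrgkanis (2026) report a matching estimator. The exponent $(1+\alpha)/(2+\alpha)$ is familiar from classification (Tsybakov, 2004). To our knowledge, the rates for the LATE, the estimator and the adaptive confidence set are new.

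Section 2 describes the model. Section 3 presents the procedure and the results, and Section 4 concludes. All proofs are in the appendices.

## 2 The LATE with covariates

We observe a covariate group $X_i\in\{1,\dots,G\}$ with $G\ge2$, a binary instrument $Q_i$, a binary treatment $T_i=T_i(Q_i)$ and an outcome $Y_i=Y_i(T_i)$. The notation imposes the exclusion restriction. The individuals $i=1,\dots,n$ are independent draws from a distribution $P$. Write $p_g=\mathbb P[X_i=g]$ and $e_g=\mathbb P[Q_i=1\mid X_i=g]$.

**Assumption 1.**

1. *Independence:* $(Y_i(0),Y_i(1),T_i(0),T_i(1))\perp Q_i\mid X_i$.
2. *Weak monotonicity:* in each group, either $T_i(1)\ge T_i(0)$ a.s. or $T_i(1)\le T_i(0)$ a.s.
3. *Relevance:* $s_P=\mathbb P[T_i(1)\ne T_i(0)]>0$.
4. *Bounded outcomes:* $Y_i(0),Y_i(1)\in[0,1]$.

**Assumption 2.** For a known $\varepsilon\in(0,1/2]$, we have $\varepsilon\le e_g\le1-\varepsilon$ whenever $p_g>0$.

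Let $\mathcal P$ be the set of distributions that satisfy both assumptions. The $p_g$ are unknown and may be zero.

Let $\pi_g$ and $\theta_g$ be the differences in the means of $T_i$ and $Y_i$ between $Q_i=1$ and $Q_i=0$ in group $g$. Then $|\pi_g|$ is the share of *switchers*, meaning compliers or defiers, in that group. Moreover $\theta_g=\pi_g\tau_g$, where $\tau_g\in[-1,1]$ is the switchers' average effect. We set $\pi_g=0$ if $p_g=0$, and $\tau_g=0$ if $\pi_g=0$. The parameter of interest is
$$\tau=\mathbb E[Y_i(1)-Y_i(0)\mid T_i(1)\ne T_i(0)]=\frac{\sum_gp_g|\pi_g|\tau_g}{\sum_gp_g|\pi_g|}.$$

### 2.1 The saturated estimand

Saturated two-stage least squares replaces the weights $p_g|\pi_g|$ by $p_ge_g(1-e_g)\pi_g^2$. The difference can be large. Take two groups with probabilities $0.05$ and $0.95$, switcher shares $0.9$ and $0.1$, effects $1$ and $-1$, and equal propensities. The saturated estimand is $0.62$, while $\tau\approx-0.36$.

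### 2.2 Estimation challenges

For $\beta\in[-1,1]$, let $U_i=Y_i-\beta T_i$ and $\bar U_{qg}=\mathbb E[U_i\mid Q_i=q,X_i=g]$. With $\operatorname{sgn}(0)=1$, define for an individual in group $g$
$$\psi_i(\beta)=\operatorname{sgn}(\pi_g)\Big\{\bar U_{1g}-\bar U_{0g}+\frac{Q_i}{e_g}(U_i-\bar U_{1g})-\frac{1-Q_i}{1-e_g}(U_i-\bar U_{0g})\Big\}.\tag{1}$$
This score is bounded and has mean $s_P(\tau-\beta)$. Write $\sigma^2=\mathbb E[\psi_i(\tau)^2]$.

The ratio $\psi_i(\tau)/s_P$ is the influence function of the efficient estimator of Frölich (2007), applied to the reordered instrument. It is our oracle benchmark. In a group of bounded size, none of the unknown quantities in (1) can be estimated consistently.

## 3 Leave-four-out instrumental variable estimation

### 3.1 A causal estimand

To make the counts independent, draw $n'$ from a Poisson distribution with mean $\nu=n-n^{2/3}/2$ and use the first $\min\{n',n\}$ observations. This discards a vanishing fraction of the data. The *Poisson sample* consists of the first $n'$ terms of an infinite sequence of draws from $P$. It differs from the sample used with probability at most $\exp(-n^{1/3}/8)$.

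Let $N_g=(N_{g,qt})_{q,t\in\{0,1\}}$ count the individuals in group $g$ with $(Q_i,T_i)=(q,t)$. Set $L=(\log G)/8$.

We need a few fixed functions of a vector $z\in\mathbb R^8$ with coordinates $z_{qty}$, where $q,t,y\in\{0,1\}$. Put
$$a_{qt}=z_{qt0}^2+z_{qt1}^2,\qquad a_q=a_{q0}+a_{q1},\qquad D=a_{11}a_{00}-a_{10}a_{01},$$
$$R=(1+|z|^2)^{1/2},\qquad R_q=(1+a_q)^{1/2},\qquad \rho=(1+D^2/R^6)^{1/2},$$
$$W=\Big(\frac1{a_1}+\frac1{a_0}\Big)|D|,\qquad h=\frac{R_1^{-2}+R_0^{-2}}{R^3\rho},\qquad m=\frac R\rho,\tag{2}$$
with $W(0)=0$. These functions depend on $z$ only through $a=(a_{qt})$.

Let $z_g$ be any point with $a_{qt}=L\nu\,\mathbb P[X_i=g,Q_i=q,T_i=t]$. Then $D(z_g)=a_1a_0\pi_g$ and $W(z_g)=L\nu p_g|\pi_g|$. Thus $W$ is the desired weight, and $h$ is a regularized version of $W/D^2$. The function $m$ will bound the error that regularization causes.

Fix a radial probability density $k$ on $\mathbb R^8$ that is a Schwartz function and whose Fourier transform $\mathcal Fk$ is supported in the unit ball. An example is the normalized square of the Fourier transform of a smooth radial bump supported in the ball of radius $1/2$. Define $k_L$ by
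$$\mathcal Fk_L(\omega)=e^{L|\omega|^2/4}\,\mathcal Fk(\omega).$$
This is a deconvolution kernel in the sense of Stefanski and Carroll (1990).

For $f\in\{h,m\}$, write $\bar f=k*f$. Since $k_L$ is radial, $k_L*f$ is a function of $a$, which we denote by $f_L(a)$. For a vector $N$ of four counts, define the deterministic function
$$\hat f(N)=\mathbb E[f_L(L\Gamma)],\qquad \Gamma_{qt}\sim\text{Gamma}(N_{qt}+1,1)\ \text{independently}.\tag{3}$$

The group statistics are
$$S_g^Y=L^3\sum_{i,j,i',j'}(Y_i-Y_j)(T_{i'}-T_{j'})\,\hat h\big(N_g^{-iji'j'}\big),\tag{4}$$
and $S_g^T$, which is defined in the same way with $T$ in place of $Y$. The sum runs over distinct members of group $g$ with $Q_i=Q_{i'}=1$ and $Q_j=Q_{j'}=0$. The vector $N_g^{-iji'j'}$ contains the counts after these four individuals are removed.

Let $S^Y=\sum_gS_g^Y$, $S^T=\sum_gS_g^T$ and $S(\beta)=S^Y-\beta S^T$. The estimator $\hat\tau$ is $S^Y/S^T$ truncated to $[-1,1]$, with $\hat\tau=0$ if $S^T=0$.

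**Lemma 1.** *Let $P\in\mathcal P$. In the Poisson sample,*
$$\mathbb E[S_g^Y]=w_g\tau_g,\qquad \mathbb E[S_g^T]=w_g,\qquad w_g=L^{-1}D(z_g)^2\,\bar h(z_g)\ge0.$$
*Moreover, $\big|w_g-\nu p_g|\pi_g|\big|\le\kappa L^{-1}\bar m(z_g)$, where*
$$\kappa=\sup\big\{|D^2\bar h-W|/\bar m:\ \min(a_0,a_1)\ge\varepsilon|z|^2\big\}$$
*is finite and depends only on $\varepsilon$ and $k$.*

The proof is in Appendix B.3. The ratio $\mathbb E[S^Y]/\mathbb E[S^T]$ is therefore a convex average of the group LATEs, however small the groups or weak the instrument.

**Remark 1.** Suppose group $g$ has $n_{1g}\ge2$ and $n_{0g}\ge2$ members at the two instrument values. Replacing $L^3\hat h$ in (4) by $1/\{(n_{1g}+n_{0g})(n_{1g}-1)(n_{0g}-1)\}$ gives the saturated jackknife of Boot and Nibbering (2024). The two estimators use the same groups. Ours accounts for the omitted groups by extrapolating from the larger ones, in the spirit of Good and Toulmin (1956). Quadruple statistics also appear in the conditional independence test of Canonne et al. (2018).

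### 3.2 Inference on the LATE

Define
$$B=L^{-1}\sum_{g=1}^G\bar m(z_g),\qquad V=L^{-2}\sum_{g=1}^Gm(z_g)^2.$$
The next lemma compares $S(\beta)$ with the oracle score. It places no condition on $G$ or on the first stage.

**Lemma 2.** *For $P\in\mathcal P$ and $\beta\in[-1,1]$, the remainder $\mathcal R(\beta)=S(\beta)-\sum_{i\le n'}\psi_i(\beta)$ in the Poisson sample satisfies*
$$|\mathbb E[\mathcal R(\beta)]|\le2\kappa B,\qquad \operatorname{Var}[\mathcal R(\beta)]\le CG^{1/4}V,$$
*where $C$ depends only on $\varepsilon$ and $k$.*

The proof is in Appendix B.3. We estimate $B$ and $V$ by
$$\hat B=L^{-1}\sum_{g=1}^G\hat m(N_g),\qquad \hat V=L^{-2}\sum_{g=1}^Gm(\hat z_g)^2,$$
where $\hat z_g$ is any point with $a=LN_g$. Both sums include empty groups.

Let $\hat\psi_i(\beta)$ be the expression in braces in (1), with sample means and propensities in place of population ones. Means over empty sets are set to zero, and propensities are truncated to $[\varepsilon,1-\varepsilon]$. Put $\hat\Sigma(\beta)=\{\sum_i\hat\psi_i(\beta)^2\}^{1/2}$. No signs are needed, because the scores are squared.

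For $\eta\in(0,1/2)$, let $c_\eta$ be the $1-\eta/2$ quantile of the standard normal distribution. The confidence set is
$$\mathcal C=\Big\{\beta\in[-1,1]:\ |S(\beta)|\le c_\eta\hat\Sigma(\beta)+2\kappa\hat B+G^{1/4}\hat V^{1/2}\Big\}.\tag{5}$$
This is a bias-aware Anderson–Rubin construction, as in Noack and Rothe (2024). Here the bias allowance is estimated from the data.

### 3.3 Assumptions

To describe precision, we index subsets of $\mathcal P$ by the strength of the instrument and by the mass of first stages near zero. Fix $M\ge1$ and $\alpha\in[0,\infty)$.

**Assumption 3.** For some $s\in(0,1/2]$, we have $s_P\ge s$ and
$$\mathbb P\big[|\pi_{X_i}|<vs\big]\le Mv^\alpha\quad\text{for all }v\in(0,1].$$

Let $\mathcal P_\alpha(s)$ be the resulting subset of $\mathcal P$. The margin condition is vacuous for $\alpha=0$. Weak instruments correspond to $s\to0$. Neither $\hat\tau$ nor $\mathcal C$ uses $s$, $\alpha$ or $M$. Write
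$$\mu=ns^2,\qquad r=\frac{G}{\mu\log G},\qquad \varrho=\min\big\{1,\ \mu^{-1/2}+r^{(1+\alpha)/(2+\alpha)}\big\}.$$
From here on, $c$ and $C$ denote positive constants that may depend on $\varepsilon$, $k$, $\alpha$, $M$ and $\eta$, but not on $n$, $G$, $s$ or $P$.

### 3.4 Large sample theory

**Theorem 1.** *For all $n\ge1$, $G\ge2$ and $s\in(0,1/2]$,*
$$c\varrho\ \le\ \inf_{\tilde\tau}\sup_{P\in\mathcal P_\alpha(s)}\mathbb E|\tilde\tau-\tau|\ \le\ \sup_{P\in\mathcal P_\alpha(s)}\mathbb E|\hat\tau-\tau|\ \le\ C\varrho,$$
*where the infimum is over all, possibly randomized, estimators. The lower bound continues to hold if the outcome is binary and it is known that $e_g=1/2$ for all $g$.*

The upper bound is proved in Appendix C.2 and the lower bound in Appendix D.

By Theorem 1, uniform consistency is possible if and only if $G/\log G=o(\mu)$, whatever the value of $\alpha$. For fixed $s$, this is $G=o(n\log n)$. For example, take $G\approx n\sqrt{\log n}$ equally likely groups. The fraction of individuals who share their group with anyone else tends to zero, and yet $\hat\tau$ is consistent.

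The theorem also shows the cost of targeting $\tau$. When the $|\pi_g|$ are of order $s$, $\mu$ is proportional to the usual concentration parameter. The conditional estimand of Boot and Nibbering (2024) can be estimated once the concentration in their retained sample dominates $\sqrt G$. Uniform estimation of the unconditional LATE requires $\mu$ to dominate $G/\log G$.

**Theorem 2.**

*(i) The set $\mathcal C$ is asymptotically valid over the whole model:*
$$\liminf_{\min(n,G)\to\infty}\ \inf_{P\in\mathcal P}\mathbb P[\tau\in\mathcal C]\ge1-\eta.$$

*(ii) For every $\alpha\ge0$ and all $n\ge1$, $G\ge2$ and $s\in(0,1/2]$,*
$$\sup_{P\in\mathcal P_\alpha(s)}\mathbb E[\operatorname{diam}\mathcal C]\le C\varrho.$$

*(iii) Any confidence set with coverage at least $1-\eta>1/2$ on $\mathcal P_\alpha(s)$ has worst-case expected diameter at least $c\varrho$ on that class.*

Parts (i) and (ii) are proved in Appendix C.3, and part (iii) in Appendix D. A researcher who knew $s$ and $\alpha$, and required coverage only on $\mathcal P_\alpha(s)$, could improve the worst-case expected diameter by at most a constant factor.

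**Theorem 3.** *Fix $\alpha>0$. Consider a sequence $P\in\mathcal P_\alpha(s)$ along which $\sigma$ is bounded away from zero, $|\tau|$ is bounded away from one, and*
$$G/\log G=o\big(\mu^{\alpha/(2+2\alpha)}\big).\tag{6}$$
*Then*
$$\frac{\sqrt n\,s_P}{\sigma}(\hat\tau-\tau)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\psi_i(\tau)+o_p(1)\ \to_d\ N(0,1).$$
*Moreover, $\mathcal C$ contains, and is contained in, intervals of the form $\hat\tau\pm\{1+o_p(1)\}c_\eta\sigma/(\sqrt n\,s_P)$.*

The proof is in Appendix C.4. The order in (6) cannot be enlarged. If $\mu\to\infty$ and $G/\log G$ is of larger order than $\mu^{\alpha/(2+2\alpha)}$, then $\sqrt\mu\,\varrho\to\infty$, and Theorem 1 rules out the oracle's rate uniformly over the class. For fixed $s$ and $\alpha=1$, the threshold is $G\asymp n^{1/4}\log n$.

**Remark 2.** When $e_g=1/2$, the reordered estimand of Słoczyński (2026) and Carr (2026) equals $\tau$. The lower bounds therefore apply to that estimand too.

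**Remark 3.** The lower bounds use unknown and unequal group probabilities. We make no optimality claim for designs in which these probabilities are known or equal. The constants, including the factor $1/8$ in $L$, have not been optimized. We do not evaluate $\kappa$ numerically or study finite sample performance.

## 4 Conclusion

With bounded outcomes and overlap, the average effect for all compliers and defiers can be estimated uniformly consistently exactly when $G/\log G$ is small relative to $ns^2$. It is not necessary to learn the direction of the first stage in any particular group. Reweighting the saturated jackknife attains the optimal rate. Estimating a bound on its bias gives a confidence set that is asymptotically valid with many groups and adapts to the strength and margin of the first stage.

## Appendix A Definitions and notation

We write $f\asymp f'$ if $c\le f/f'\le C$. Let $\phi=D/R^3$, so that $\rho=(1+\phi^2)^{1/2}$. Because $D$ is a homogeneous quartic, $|\phi|\le CR$, $|\nabla\phi|\le C$ and $|\nabla^2\phi|\le C/R$. Hence $\rho\le CR$, and each $f\in\{R,R_0,R_1,\rho\}$ satisfies
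$$f\ge1,\qquad|\nabla f|\le C,\qquad|\nabla^2f|\le C/f.\tag{7}$$
In particular, both $f(z+u)/f(z)$ and its reciprocal are at most $C(1+|u|)$. It follows that, for all $z$ and $u$,
$$\Big(\frac{h(z+u)}{h(z)}\Big)^{\pm1}\le C(1+|u|)^6,\qquad\Big(\frac{m(z+u)}{m(z)}\Big)^{\pm1}\le C(1+|u|)^2.\tag{8}$$
Since $k$ is a rapidly decreasing density, $\bar h\asymp h$ and $\bar m\asymp m\ge c$.

Define the cone $\mathcal K=\{z:\min(a_0,a_1)\ge\varepsilon|z|^2/2\}$. On $\mathcal K$, let $\pi(z)=D/(a_1a_0)$, with $\pi(0)=0$. Treating $|z|\le1$ and $|z|>1$ separately shows that, on $\mathcal K$,
$$R_q\asymp R,\qquad h\asymp R^{-5}\rho^{-1},\qquad\rho\asymp1+|z||\pi(z)|,\qquad W=|z|^2|\pi(z)|\le CR\rho.\tag{9}$$

Appendices B and C work with the Poisson sample. Passing to the sample actually used changes probabilities, risks and expected diameters by at most $2\exp(-n^{1/3}/8)\le Cn^{-1/2}$. This is at most $C\varrho$ and affects none of the theorems.

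## Appendix B Proofs: estimand and expansion

### B.1 A Gaussian reduction

The following lemma uses the classical representation of a noncentral chi-square variable as a Poisson mixture. Teh and Polyanskiy (2023) give other comparisons of Poisson and Gaussian experiments.

**Lemma 3.** *Let $F:\mathbb R^8\to\mathbb R$ be continuous, even in each coordinate and of polynomial growth. Suppose its distributional Fourier transform is supported in the closed unit ball. There is a unique function $\hat F$ of polynomial growth such that $\mathbb E[\hat F(N)]=F(z)$ for every $z$, when the eight counts $N_j$ are independent Poisson with means $z_j^2/L$.*

*If, at a given $z$, $|F(z+u)|\le b(1+|u|)^{14}$ for all $u$, then $\mathbb E[\hat F(N)^2]\le Cb^2e^{2L}$ at that $z$.*

*Proof.* Take a smooth radial function $\chi$ that equals one near the unit ball and vanishes for $|\omega|^2\ge2$. Define $J_L$ by $\mathcal FJ_L=\chi(\omega)e^{L|\omega|^2/4}$. Integration by parts gives
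$$\int|J_L(u)|(1+|u|)^{14}\,du\le C(1+L)^Ce^{L/2}.$$
Put $F^\sharp=J_L*F$, and let $Z$ be standard normal in $\mathbb R^8$. Convolution with the law of $\sqrt{L/2}\,Z$ multiplies Fourier transforms by $e^{-L|\omega|^2/4}$. Therefore
$$\mathbb E\big[F^\sharp(z+\sqrt{L/2}\,Z)\big]=F(z).$$
Under the stated bound on $F$, the second moment of this variable is at most $Cb^2(1+L)^Ce^L\le Cb^2e^{2L}$.

Given $N$, draw independent $\Gamma_j\sim\text{Gamma}(N_j+1/2,1)$. If $N_j$ has mean $\lambda_j$, then for $x\ge0$,
$$\mathbb E[e^{-x\Gamma_j}]=(1+x)^{-1/2}\exp\{-\lambda_jx/(1+x)\}.$$
This is the Laplace transform of $(\sqrt{\lambda_j}+Z_j/\sqrt2)^2$. Thus $\sqrt{L\Gamma_j}$ has the law of $|z_j+\sqrt{L/2}\,Z_j|$.

The function $F^\sharp$ is even in each coordinate. Hence $\hat F(N)=\mathbb E[F^\sharp(\sqrt{L\Gamma})\mid N]$ is unbiased, and Jensen's inequality gives the second moment bound. It has polynomial growth because $F^\sharp$ does. Finally, $e^{\sum_j\lambda_j}\mathbb E[\hat F(N)]$ is a power series in $\lambda$ with coefficients $\hat F(N)/\prod_jN_j!$, which proves uniqueness. ∎

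For $F=\bar f$ with $f\in\{h,m\}$, we have $F^\sharp=k_L*f$. Also, $\Gamma_{qt0}+\Gamma_{qt1}$ is $\text{Gamma}(N_{qt}+1,1)$ given the counts. The estimator in Lemma 3 is therefore the one in (3). Together with (8), this gives
$$\mathbb E[\hat f(N_g)]=\bar f(z_g),\qquad\mathbb E[\hat B]=B,\qquad\operatorname{Var}[\hat B]\le CG^{1/4}V.\tag{10}$$

### B.2 Approximation bounds

Fix $\beta\in[-1,1]$, and define
$$D_\beta(z)=\sum_{t,y,t',y'}z_{1ty}^2z_{0t'y'}^2\{(y-\beta t)-(y'-\beta t')\},\qquad F=D_\beta D\bar h.$$
For a binary outcome and a group $g$ with $p_g>0$, choose the representative $z_g$ with coordinates
$$z_{qty}^2=L\nu\,\mathbb P[X_i=g,Q_i=q,T_i=t,Y_i=y].$$
At this point $D_\beta=(\tau_g-\beta)D$, so $|D_\beta|\le2|D|$. Let $\psi_{qty}$ be the value of (1) in group $g$ at $(Q_i,T_i,Y_i)=(q,t,y)$, and put $\ell(z)=\sum\psi_{qty}z_{qty}^2$.

**Lemma 4.**

*(a) On $\mathcal K$, $|D^2\bar h-W|\le Cm$.*

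*(b) For all $u\in\mathbb R^8$, $|F(z_g+u)-\ell(z_g+u)|\le Cm(z_g)(1+|u|)^{14}$.*

*Proof of (a).* By (7), $|\nabla^2h|\le Ch/\min(\rho,R_0,R_1)^2$ everywhere. For $z\in\mathcal K$, Taylor's theorem and (7)–(9) give
$$|h(z+u)-h(z)-\nabla h(z)'u|\le Ch(z)\rho(z)^{-2}(1+|u|)^{10}.$$
Integrating against the symmetric density $k$ yields $|\bar h-h|\le Ch/\rho^2$.

If $D=0$, the claim is trivial. Otherwise,
$$\frac{D^2h}{W}=\frac{R_1^{-2}+R_0^{-2}}{a_1^{-1}+a_0^{-1}}\,\big(1-\rho^{-2}\big)^{1/2}.$$
The first factor is a weighted average of the two numbers $1-R_q^{-2}$. The product therefore lies in $[1-C\rho^{-2},1]$. Hence $|D^2\bar h-W|\le CW/\rho^2\le CR/\rho$.

*Proof of (b).* Write $z=z_g$. Functions without an argument are evaluated at $z$. Let $C_0$ be a large constant.

*Case 1: $\rho\le C_0(1+|u|)$.* Both $|D|$ and $|D_\beta|$ are at most $2R^3\rho$. Since they are quartics,
$$|D(z+u)|+|D_\beta(z+u)|\le CR^3(1+|u|)^4.$$
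By (8) and (9), $\bar h(z+u)\le CR^{-5}\rho^{-1}(1+|u|)^6$. Thus $|F(z+u)|\le Cm(1+|u|)^{14}$.

Next, $|\ell(z)|\le2W\le CR\rho$, and the coefficients of $\ell$ are bounded. Hence $|\ell(z+u)|\le CR(1+|u|)^2$. As $R=m\rho$, this is at most $Cm(1+|u|)^3$.

*Case 2: $\rho>C_0(1+|u|)$.* For large $C_0$, we have $|z|\asymp R$ and $|u|\le C|z|/C_0$. The segment from $z$ to $z+u$ then lies in $\mathcal K$. Because $\phi$ is Lipschitz and $|\phi(z)|\ge\rho-1$, the function $\phi$ keeps its sign on the segment and has absolute value at least $\rho/2$ there. Consequently,
$$|D(z+u)|\ge cR^3\rho,\qquad|D_\beta(z+u)|\le CR^3\rho.$$

On the segment, define
$$F_0(z')=\operatorname{sgn}(\pi_g)\,|z'|^2\frac{D_\beta(z')}{a_1(z')a_0(z')}=\frac{D_\beta(z')}{D(z')}\,W(z').$$
Part (a) and (8) give $|F(z+u)-F_0(z+u)|\le Cm(1+|u|)^2$.

The first expression for $F_0$ is smooth and homogeneous of degree two on $\mathcal K\setminus\{0\}$, so its Hessian is bounded there. Its derivative with respect to $z_{qty}^2$ at $z$ is exactly $\psi_{qty}$. By Euler's identity, $F_0$ and $\ell$ have the same value and gradient at $z$. It follows that $|F_0(z+u)-\ell(z+u)|\le C|u|^2\le Cm|u|^2$. ∎

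### B.3 Proof of Lemmas 1 and 2

Let $\lambda_q=\nu\,\mathbb P[X_i=g,Q_i=q]$. By the multivariate Mecke formula for Poisson processes, the expectation of a sum over distinct quadruples is the integral of its kernel against the intensity, multiplied by the expectation of the function of the remaining points. With (10), this gives
$$\mathbb E[S_g^Y-\beta S_g^T]=L^3\lambda_1^2\lambda_0^2\,\pi_g(\theta_g-\beta\pi_g)\,\bar h(z_g)=w_g(\tau_g-\beta).\tag{11}$$
We have $\bar h>0$ because $k$ is a density and $h>0$. Lemma 4(a) and $\bar m\asymp m$ show that $\kappa<\infty$. This proves Lemma 1.

Let $\mathcal R_g$ be the contribution of group $g$ to $\mathcal R(\beta)$. Its mean is $(w_g-\nu p_g|\pi_g|)(\tau_g-\beta)$, which gives the first bound in Lemma 2.

For the variance, first suppose that the outcome is binary, and hold the coefficients $\psi_{qty}$ fixed. Then $L\mathcal R_g$ is a function of polynomial growth of the eight counts in group $g$. The calculation behind (11) applies to arbitrary intensities $z_j^2/L$ and shows that $L\mathcal R_g$ has expectation $(F-\ell)(z)$.

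Multiplication by a polynomial does not enlarge the support of a Fourier transform, and the transform of $\ell$ is supported at the origin. Lemma 3 therefore applies to $F-\ell$. By uniqueness and Lemma 4(b),
$$\mathbb E[\mathcal R_g^2]\le CL^{-2}e^{2L}m(z_g)^2.$$
The groups are independent and $e^{2L}=G^{1/4}$, so summing proves the variance bound.

For a general outcome, replace $Y_i$ by $Y_i^*=1\{\xi_i\le Y_i\}$, where the $\xi_i$ are independent uniform variables on $[0,1]$. This preserves the assumptions and all conditional means. The remainder $\mathcal R_g$ is affine in the outcomes, with coefficients that depend only on the covariates, instruments and treatments. It is thus the conditional expectation, given the original data, of its version based on $Y^*$. Jensen's inequality completes the proof. ∎

## Appendix C Proofs: upper bounds

### C.1 Bounds under the margin condition

**Lemma 5.** *Let $P\in\mathcal P_\alpha(s)$ and $r\le1$. Put $B_*=ns\,r^{(1+\alpha)/(2+\alpha)}$. Then $B\le CB_*$ and $V\le CB_*^2/G$.*

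*Proof.* Let $v=r^{1/(2+\alpha)}$, $\delta=vs$ and $\Lambda_g=L\nu p_g$. By (9),
$$m(z_g)\le C\big(1+\min\{\Lambda_g^{1/2},|\pi_g|^{-1}\}\big).$$
If $|\pi_g|\ge\delta$, then $m(z_g)\le C/\delta$. If $|\pi_g|<\delta$, then $m(z_g)\le C(\delta^{-1}+\delta\Lambda_g)$ and $m(z_g)^2\le C(1+\Lambda_g)$. Groups of the second kind have total probability at most $Mv^\alpha$. Hence
$$B\le C\Big(\frac G{L\delta}+n\delta v^\alpha\Big),\qquad V\le C\Big(\frac G{L^2\delta^2}+\frac{nv^\alpha}L\Big).$$
Now $G/L=8ns^2v^{2+\alpha}$. Therefore $B\le Cnsv^{1+\alpha}=CB_*$ and $V\le Cnv^\alpha/L\le CB_*^2/G$. ∎

Since $S^T=S(0)-S(1)$, Lemmas 2 and 5 imply that, for $r\le1$,
$$\mathbb E|S(\tau)|+\mathbb E|S^T-\nu s_P|\le C(\sqrt n+B_*).\tag{12}$$

### C.2 Upper bound in Theorem 1

If $r>1$, then $\varrho=1$ and the bound is trivial. Otherwise, distinguish $S^T\ge\nu s_P/2$ from its complement to obtain
$$|\hat\tau-\tau|\le\frac{2|S(\tau)|+4|S^T-\nu s_P|}{\nu s_P}.$$
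Apply (12), together with $\nu s_P\ge ns/2$ and $|\hat\tau-\tau|\le2$. ∎

### C.3 Proof of Theorem 2(i) and (ii)

**The estimator $\hat V$.** For $N$ Poisson with mean $\lambda$, the Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$$\mathbb P\big[|\sqrt N-\sqrt\lambda|>x\big]\le2e^{-x^2}.$$
Choose representatives $z_g$ and $\hat z_g$ with nonnegative coordinates and $z_{qt1}=0$. The nonzero coordinates of $\hat z_g-z_g$ then have the form $\sqrt L(\sqrt N-\sqrt\lambda)$. Use (8), and take a union bound over the $4G$ counts with $x^2=2\log G$. This yields
$$\mathbb E[\hat V]\le C(1+L)^2V,\qquad\mathbb P\big[\hat V\ge cV/(\log G)^4\big]\ge1-8/G.\tag{13}$$

**The estimator $\hat\Sigma$.** In group $g$, the difference $|\hat\psi_i(\tau)-\operatorname{sgn}(\pi_g)\psi_i(\tau)|$ is at most $C$ times the sum of the absolute errors in the estimated propensity and the two estimated means. Given that the group has $n_g\ge1$ members, each of these has mean squared error at most $C/n_g$ by Assumption 2. Hence
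$$\mathbb E\sum_i\{\hat\psi_i(\tau)-\operatorname{sgn}(\pi_{X_i})\psi_i(\tau)\}^2\le CG.$$
Furthermore, $\sum_i\psi_i(\tau)^2$ has mean $\nu\sigma^2$ and variance at most $C\nu\sigma^2$. Its square root is therefore within $C$ of $\sqrt\nu\sigma$ in $L_2$. The triangle inequality gives
$$\mathbb E\big[(\hat\Sigma(\tau)-\sqrt\nu\sigma)^2\big]\le CG.\tag{14}$$
By boundedness, we also have
$$\hat\Sigma(\beta)\le C\sqrt{n'},\qquad|\hat\Sigma(\beta)-\hat\Sigma(\beta')|\le C\sqrt{n'}\,|\beta-\beta'|.\tag{15}$$

**Coverage.** Take any sequence $P\in\mathcal P$ with $n,G\to\infty$, and let $\Psi=\sum_{i\le n'}\psi_i(\tau)$. Lemma 2, (10) and (14) give
$$|S(\tau)|-c_\eta\hat\Sigma(\tau)-2\kappa\hat B\le|\Psi|-c_\eta\sqrt\nu\sigma+O_p\big(G^{1/8}V^{1/2}+G^{1/2}\big).$$
Because $m\ge c$, we have $V^{1/2}\ge cG^{1/2}/L$. By (13), the term $G^{1/4}\hat V^{1/2}$ in (5) is of larger order than both $G^{1/8}V^{1/2}$ and $G^{1/2}$. Thus
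$$\mathbb P[\tau\in\mathcal C]\ge\mathbb P\big[|\Psi|\le c_\eta\sqrt\nu\sigma+G^{1/2}\big]-o(1).$$

Along subsequences with $\sqrt\nu\sigma\le G^{1/4}$, the probability on the right tends to one by Chebyshev's inequality. Along subsequences with $\sqrt\nu\sigma>G^{1/4}$, the variable $\Psi/(\sqrt\nu\sigma)$ has mean zero and variance one. Its cumulant of order $j\ge3$ is at most $\{C/(\sqrt\nu\sigma)\}^{j-2}$ in absolute value, so it is asymptotically standard normal. This proves (i).

**Diameter.** We may assume $r\le1$. Let $H$ be the supremum over $\beta$ of the absolute value of the threshold in (5). By (10), (13), (15) and Lemma 5, $\mathbb E[H]\le C(\sqrt n+B_*)$. Any $\beta,\beta'\in\mathcal C$ satisfy $|\beta-\beta'||S^T|\le2H$. Therefore, with the empty set assigned diameter zero,
$$\operatorname{diam}\mathcal C\le\frac{4H+4|S^T-\nu s_P|}{\nu s_P}.$$
Part (ii) follows from (12) and $\operatorname{diam}\mathcal C\le2$. ∎

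### C.4 Proof of Theorem 3

Condition (6) implies $\mu\to\infty$, $r\to0$, $G=o(n)$ and $B_*=o(\sqrt n)$. Lemmas 2 and 5 give $S(\tau)=\sum_{i\le n'}\psi_i(\tau)+o_p(\sqrt n)$. The scores are bounded and have mean zero, so replacing $n'$ by $n$ changes the sum by $O_p(n^{1/3})$.

By (12), $S^T=ns_P\{1+o_p(1)\}$. Since $S^Y/S^T-\tau=S(\tau)/S^T$ and $|\tau|$ is bounded away from one, truncation is inactive with probability tending to one. The expansion follows, and Lyapunov's theorem gives the normal limit.

By (10), (13) and Lemma 5, the last two terms of the threshold in (5) are $o_p(\sqrt n)$. Without truncation, $S(\beta)=(\hat\tau-\beta)S^T$, so every point of $\mathcal C$ is within $O_p(\mu^{-1/2})$ of $\tau$. By (14) and (15), $\hat\Sigma(\beta)=\sqrt n\sigma\{1+o_p(1)\}$ uniformly on any shrinking neighborhood of $\tau$. Substituting these facts into (5) proves the last claim. ∎

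## Appendix D Proofs: lower bounds

### D.1 Two distributions with matching moments

Let $K\ge1$ and $\lambda>0$, and set $\gamma=10^{-4}$. Define
$$J=\lceil44K\rceil,\qquad\Delta=\gamma\sqrt{\lambda/K},\qquad b_-=\min\{\lambda,\sqrt{\lambda K}\},\qquad b_+=\max\{K,\sqrt{\lambda K}\}.$$
Then $b_-b_+=\lambda K$ and $b_-\le b_+$. Put $I=[-b_-,b_+]$ and $I_\Delta=I\setminus(-\Delta,\Delta)$.

**Lemma 6.** *If $\Delta\le\lambda/4$, there are probability measures $H_+$ and $H_-$ on $I_\Delta$ such that*
$$\int|x|\,dH_\pm\le2\Delta,\qquad\int|x|\,d(H_+-H_-)\ge\Delta/6.$$
*The mixtures of $\mathrm{Poisson}(2\lambda+2x)$ under $H_+$ and $H_-$ are within total variation distance $2^{-J/2}$.*

*Proof.* We first show that no polynomial $p$ of degree at most $J$ satisfies $|p(x)-|x||\le|x|/6$ on $I_\Delta$. Suppose one does. Write $p(x)=p(0)+xq(x)$, and let $A=|p(0)|/\Delta$ and $\|q\|=\sup_I|q|$. Then $|q|\le2+A$ on $I_\Delta$.

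Bernstein's inequality states that
$$|q'(x)|\le\frac{J\|q\|}{\{(x+b_-)(b_+-x)\}^{1/2}}$$
in the interior of $I$ (DeVore and Lorentz, 1993, Chapter 4). Since $2\Delta\le b_-/2$, it gives
$$|q'(x)|\le\frac{2J\|q\|}{\sqrt{\lambda K}}\le\frac{\|q\|}{100\Delta}\qquad\text{for }|x|\le2\Delta.\tag{16}$$
Therefore $\|q\|\le2+A+\|q\|/100$, and so $\|q\|\le2(2+A)$.

We have the identity
$$p(x)+p(-x)=2p(0)+x\{q(x)-q(-x)\}.\tag{17}$$
At $x=\Delta$, (16) and (17) imply $A\le7/6+\|q\|/100$. Thus $A\le2$ and $\|q\|\le8$.

Now subtract (17) at $x=\Delta$ from (17) at $x=2\Delta$. The left side is at least $2\Delta-6\Delta/6=\Delta$. By (16), the right side is at most $10\Delta\|q\|/100\le0.8\Delta$. This is a contradiction.

Apply the Hahn–Banach theorem to the continuous functions on $I_\Delta$, with norm $\sup|f(x)|/|x|$. It yields a signed measure $\omega$ that annihilates all polynomials of degree at most $J$ and satisfies
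$$\int|x|\,d|\omega|=\Delta,\qquad\int|x|\,d\omega\ge\Delta/6.$$
The positive and negative parts of $\omega$ have equal mass. That mass is at most $1/2$, because $|x|\ge\Delta$ on $I_\Delta$. Add the same atom at $\Delta$ to each part to obtain probability measures $H_+$ and $H_-$. They have the stated absolute moments, and their first $J$ moments agree.

For the last claim, put $\lambda_*=2\lambda+2b_+$ and $y=2(x-b_+)$. As $|y|\le4b_+$ and $b_+^2\le K(\lambda+b_+)$, we have $y^2/\lambda_*\le8K$. Under $\mathrm{Poisson}(\lambda_*)$, the likelihood ratios of $\mathrm{Poisson}(\lambda_*+y)$ and $\mathrm{Poisson}(\lambda_*+y')$ have inner product $\exp(yy'/\lambda_*)$. The squared $L_2$ distance between the likelihood ratios of the two mixtures is therefore
$$\sum_{j>J}\frac{\{\int y^j\,d(H_+-H_-)\}^2}{j!\,\lambda_*^j}\le4\sum_{j>J}\Big(\frac{8eK}{j}\Big)^j\le4\cdot2^{-J}.$$
Total variation is at most half the $L_2$ distance. ∎

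### D.2 Indistinguishable populations

**Lemma 7.** *For each $\delta\in(0,1)$, there is a constant $c>0$, depending only on $\alpha$ and $\delta$, with the following property. For all $n$, $G\ge2$ and $s\le1/2$, there are priors $\Pi_+$ and $\Pi_-$ on $\mathcal P_\alpha(s)$ such that*

1. *outcomes are binary and $e_g=1/2$ under both priors;*
2. *$\pm\tau\ge c\varrho$ almost surely under $\Pi_\pm$;*
3. *the two marginal laws of the $n$ observations are within total variation distance $\delta$.*

*Proof.* It suffices to obtain a separation of order $\min\{1,\mu^{-1/2}\}$ and one of order $\min\{1,r^{(1+\alpha)/(2+\alpha)}\}$, and to use the larger.

**Step 1: the parametric term.** Use one group with $e_g=1/2$, a share $s$ of compliers, and never-takers otherwise. Let all potential outcomes be Bernoulli$(1/2)$, except that compliers have $Y_i(0)\sim\text{Bernoulli}(1/2\mp b)$, where $b\le1/4$. These two distributions belong to $\mathcal P_\alpha(s)$ and have $\tau=\pm b$. They differ only through $\mathbb P[Y_i=1\mid Q_i=0]=1/2\mp sb$. The Kullback–Leibler divergence between the samples is at most $C\mu b^2$. By Pinsker's inequality, $b=c\min\{1,\mu^{-1/2}\}$ has the required properties.

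**Step 2: reduction.** Step 1 suffices if $G$ or $\mu$ is bounded by a constant, since $(1+\alpha)/(2+\alpha)\ge1/2$. Put $r_0=10^{-(2+\alpha)}$. If $r>r_0$ and $\mu$ is large, leave some groups empty so that the corresponding value of $r$ lies in $[r_0/2,r_0]$. The number of remaining groups is then large too.

We may thus assume that $G$ exceeds a large constant and that $r\le r_0$. This also makes $n$ large. Set
$$K=\log G,\qquad v=r^{1/(2+\alpha)}\le1/10,\qquad\lambda=\frac{\gamma^2}{25Kv^2s^2}.$$
In the notation of Lemma 6,
$$\Delta=5vs\lambda\le\lambda/4,\qquad G\lambda=\frac{\gamma^2nv^\alpha}{25},\qquad G\Delta=\frac{\gamma^2nsv^{1+\alpha}}5.\tag{18}$$
Moreover, $\lambda\ge16\gamma^2/K$, so $b_+/\Delta\le CK^2$.

**Step 3: the groups.** We specify intensities for $(X_i,Q_i,T_i,Y_i)$ and normalize them to obtain $P$.

A *positive* group with parameter $x\in I_\Delta$ has intensity $\lambda+x$ at $(q,t,y)=(1,1,1)$ and at $(0,0,0)$. It has intensity $\lambda$ at the other six points. Each instrument value has total intensity $4\lambda+x$, so $e_g=1/2$ and $\pi_g=x/(4\lambda+x)$.

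Such a group satisfies independence and weak monotonicity. To see this, give each instrument value the following masses of individuals, where $x_-=\max(-x,0)\le\lambda$.

| Individuals | Potential outcomes | Mass |
|---|---|---|
| Compliers if $x>0$, defiers if $x<0$ | $Y_i(1)=1,\ Y_i(0)=0$ | $\lvert x\rvert$ |
| Always-takers | $Y_i(1)=1$ | $\lambda-x_-$ |
| Always-takers | $Y_i(1)=0$ | $\lambda$ |
| Never-takers | $Y_i(0)=0$ | $\lambda-x_-$ |
| Never-takers | $Y_i(0)=1$ | $\lambda$ |

These masses reproduce the stated intensities. The group has $\tau_g=1$ and total switcher intensity $2|x|$. A *negative* group is obtained by replacing every outcome $y$ with $1-y$, and has $\tau_g=-1$. For both kinds, $|\pi_g|\ge\Delta/(5\lambda)=vs$.

Use $\lfloor(G-1)/2\rfloor$ groups of each kind. Add one large group with intensity $2n$, $e_g=1/2$, $\pi_g=3s/2$ and all potential outcomes zero.

Under $\Pi_+$, draw the parameters $x_g$ independently, from $H_+$ in positive groups and from $H_-$ in negative groups. Under $\Pi_-$, interchange $H_+$ and $H_-$.

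**Step 4: separation.** Sums in this step run over the small groups. Both $\sum_g|x_g|$ and $\sum_g\tau_g|x_g|$ have variance at most $2Gb_+\Delta\le C(G\Delta)^2K^2/G$. By Lemma 6 and Chebyshev's inequality, with $\Pi_\pm$-probability at least $1-CK^2/G$,
$$\pm\sum_g\tau_g|x_g|\ge G\Delta/20,\qquad\sum_g|x_g|\le3G\Delta.\tag{19}$$

On this event, the small groups have total intensity at most $10G\lambda\le nv^\alpha$. The large group then has probability at least $2/3$, so $s_P\ge s$.

The margin condition also holds. For $v'\le v$, no occupied group has $|\pi_g|<v's$. For $v<v'\le1$, only small groups can satisfy this inequality, and their total probability is at most $v^\alpha\le M(v')^\alpha$. Hence $P\in\mathcal P_\alpha(s)$.

Finally, (18) and (19) give
$$\pm\tau=\frac{\pm2\sum_g\tau_g|x_g|}{3ns+2\sum_g|x_g|}\ge cv^{1+\alpha}=c\,r^{(1+\alpha)/(2+\alpha)}.$$

**Step 5: indistinguishability.** Suppose first that we observe independent Poisson counts with these intensities. In a small group, the sum of the two perturbed counts is sufficient for $x_g$ and is $\mathrm{Poisson}(2\lambda+2x_g)$. By Lemma 6 and independence, the marginal laws under $\Pi_+$ and $\Pi_-$ are within total variation distance $G2^{-J/2}\le G^{-14}$.

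The total intensity is at least $2n$, so at least $n$ points are observed with probability at least $1-2/n$. Given the intensities and this event, a randomly ordered subsample of $n$ points is an independent sample from $P$. The marginal laws of $n$ observations are therefore within distance $G^{-14}+4/n$.

Now condition each prior on (19). This increases the distance by at most $CK^2/G$. The total is below $\delta$ when $G$ is large enough. ∎

### D.3 Lower bound in Theorem 1 and proof of Theorem 2(iii)

Apply Lemma 7 with $\delta=1/2$. For any estimator $\tilde\tau$, the probability of $\{\tilde\tau\le0\}$ under $\Pi_+$ and that of $\{\tilde\tau>0\}$ under $\Pi_-$ sum to at least $1/2$. On each of these events, the error is at least $c\varrho$. The worst-case risk is thus at least $c\varrho/4$, which completes the proof of Theorem 1.

For Theorem 2(iii), take $\delta=(1-2\eta)/2$. Under $\Pi_+$, a valid confidence set contains a point of $[c\varrho,1]$ with probability at least $1-\eta$. Under $\Pi_-$, it contains a point of $[-1,-c\varrho]$ with probability at least $1-\eta$, and hence it does so under $\Pi_+$ with probability at least $1-\eta-\delta$. Under $\Pi_+$, its diameter is therefore at least $2c\varrho$ with probability at least $(1-2\eta)/2$. ∎
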